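\documentclass[9pt,twocolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}

\title{\LARGE\bf Probabilistic Tubes of Nonlinear Stochastic Systems
via a Quadratic Energy: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the probabilistic tube theorem of Liu, Jafarpour and Chen.
For a stochastic differential equation with bounded diffusion and an
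upper bound on the matrix measure of the drift Jacobian, this theorem
bounds the distance between the noisy and noise-free trajectories over a
whole time interval. Its existing proof combines affine martingales with
a spherical average of the moment generating function, and its constants
come from an inequality for Bessel functions. We prove the same theorem,
with the same constants, by applying It\^o's formula to the squared
distance divided by a solution of the scalar Lyapunov equation. The only
other probabilistic tool is the classical exponential martingale
inequality, whose short proof is included. The calculation yields a tube
that is valid for all time and is strictly narrower before the terminal
time. We also give short derivations of the companion tubes for
contractive systems and for Lipschitz discrete-time systems with
conditionally sub-Gaussian noise. One of the discrete-time formulas needs
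a correction when the Lipschitz constant is below one, which we supply.
\end{abstract}

\section{Introduction}
A motion plan for a robot or a vehicle is usually computed on a
noise-free model and then executed under noise. To certify the plan, one
needs a margin that the executed trajectory respects, with high
probability, at every instant. A neighborhood of the plan with this
property is called a \emph{probabilistic tube} (PT). Once a PT is known,
it is enough to check that the plan keeps the corresponding distance from
the unsafe region, which is a deterministic task.

Contraction theory offers several ways to control the deviation from the
plan. It\^o's formula for the squared deviation gives mean-square bounds
\cite{PTS}. Through Markov's inequality, these give a radius of order
$\sqrt{1/\delta}$ at one instant, where $\delta$ is the failure
probability. Containment over an interval has been studied by comparison
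with reference processes \cite{PMS} and through barrier functions,
including exponentials of quadratic forms \cite{ST}.

Liu, Jafarpour and Chen \cite{LJC} obtained a closed-form PT with radius
of order $\sqrt{n+\log(1/\delta)}$ in dimension $n$. They assume a
bounded diffusion and an upper bound on the matrix measure of the drift
Jacobian. Their argument is built on the averaged moment generating
function (AMGF) of Altschuler and Talwar \cite{AT}, and it imports
properties of this function from \cite{JLC,LPC}. Later work on
time-varying contraction metrics \cite{LMYC} and on multiplicative noise
\cite{AXC} keeps this tool. We are not aware of an earlier proof of the
theorem, with its stated constants, that avoids it.

In this paper, we show that the squared deviation is enough, provided
that it is divided by the right function of time. Differentiating the
divisor creates a negative term, and this term compensates for the
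quadratic variation of the noise. The main theorem of \cite{LJC}, its
Theorem~2, then follows from one application of It\^o's formula, for all
dimensions and contraction rates at once. No result of
\cite{LJC,JLC,LPC} is used.

The ingredients of this proof are classical. Pairing It\^o's formula with
the exponential martingale inequality is a standard way to obtain
pathwise estimates \cite{Mao}. Tubes normalized by a variance appear in
the sample-path theory of Berglund and Gentz \cite{BG}, and exponential
supermartingales with time-varying weights are used in stochastic
approximation \cite{CMZ}. The closest idea is the normal mixture of
Robbins and Siegmund \cite{RS}: for a scalar Wiener process, our tube is
their boundary. A version for sums of sub-Gaussian vectors is given in
\cite{CWR}. The Gaussian integral that we use in discrete time is the
device of \cite{HKZ}, whose kinship with the AMGF is noted in \cite{LPC}.
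Our contribution is to show, by a direct calculation, that the normal
mixture boundary persists under the nonlinear drift and that one choice
of its parameter gives exactly the constants of \cite{LJC}.

Section~\ref{sec:setting} fixes the setting, and
Section~\ref{sec:existing} reviews the existing argument. The new proof
is in Section~\ref{sec:CT}. Sections~\ref{sec:contr} and~\ref{sec:DT}
treat contractive and discrete-time systems, and Section~\ref{sec:safe}
draws the consequence for safety verification.

\textit{Notations.} The Euclidean norm and its induced matrix norm are
both written $\|\cdot\|$. The matrix measure is
$\mu(A)=\lim_{h\downarrow0}(\|I_n+hA\|-1)/h$. The quadratic variation of
a continuous local martingale $N$ is $[N]$. For
$\delta,\varepsilon\in(0,1)$, we set
\begin{equation}\label{eq:K}
\begin{gathered}
K_\delta=\varepsilon_1n+\varepsilon_2\log(1/\delta),\\
\varepsilon_1=\frac{1}{\varepsilon^2}\log\frac{1}{1-\varepsilon^2},
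\qquad \varepsilon_2=\frac{2}{\varepsilon^2}.
\end{gathered}
\end{equation}
Fractions that are indeterminate at $c=0$ or $L=1$ stand for their
limits. Statements of \cite{LJC} are quoted from its arXiv version of
March 2025.

\section{Nonlinear Stochastic Systems and Their Tubes}\label{sec:setting}
We work with the continuous-time (CT) and discrete-time (DT) models of
\cite{LJC}. In both, the state lies in $\R^n$ and $d_t\in\mathcal D$ is a
deterministic disturbance.

\subsection{System Models}
\subsubsection{CT System}
The stochastic system and its noise-free version are
\begin{equation}\label{eq:CT}
\begin{split}
\dd X_t&=f(X_t,d_t,t)\,\dd t+g_t(X_t)\,\dd W_t,\\
\dot x_t&=f(x_t,d_t,t),
\end{split}
\end{equation}
where $W_t$ is a Wiener process in $\R^m$ and $f$ is differentiable in
the state. As in \cite{LJC}, the usual Lipschitz and growth conditions
are in force, so that solutions exist and have continuous paths.

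\begin{assumption}\label{as:CT}
There are $c\in\R$ and $\sigma>0$ with $\mu(D_xf(x,d,t))\le c$ and
$g_t(x)g_t(x)^\top\preceq\sigma^2I_n$ for all $x,d,t$.
\end{assumption}

We use the first condition only through the inequality
\begin{equation}\label{eq:osl}
\ip{x-y,\,f(x,d,t)-f(y,d,t)}\le c\|x-y\|^2 .
\end{equation}
To check it, let $z=x-y$. The bound
$\|z\|^2+h\ip{z,Az}\le\|I_n+hA\|\|z\|^2$ gives
$\ip{z,Az}\le\mu(A)\|z\|^2$ for every matrix $A$. Now apply the mean
value theorem to $s\mapsto\ip{z,f(y+sz,d,t)}$ on $[0,1]$.

\subsubsection{DT System}
The corresponding pair is
\begin{equation}\label{eq:DT}
X_{t+1}=f(X_t,d_t,t)+w_t,\quad x_{t+1}=f(x_t,d_t,t).
\end{equation}
Let $\F_t$ be the $\sigma$-algebra generated by $X_0,w_0,\dots,w_{t-1}$.

\begin{assumption}\label{as:DT}
There are $L,\sigma>0$ such that each map $f(\cdot,d,t)$ is $L$-Lipschitz
and $\E(e^{\ip{z,w_t}}\mid\F_t)\le e^{\sigma^2\|z\|^2/2}$ for all
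$z\in\R^n$ and all $t$.
\end{assumption}

This covers independent sub-Gaussian noise with variance proxy
$\sigma^2$. The conditioning is implicit in \cite{LJC}, whose proof
applies the sub-Gaussian bound given the current deviation.

\subsection{Probabilistic Tube}
Throughout, $X_t$ and $x_t$ start from the same point and are driven by
the same signal $d_t$. We write
\[
S_t=X_t-x_t,\qquad \beta_t=f(X_t,d_t,t)-f(x_t,d_t,t),
\]
so that $S_0=0$.

\begin{definition}[Probabilistic Tube \cite{LJC}]
A deterministic curve $r_{\delta,t}$ is a \emph{PT radius} at level
$\delta$ with horizon $T$ if, for every initial point and disturbance
signal,
\[
\Prob\left(\|S_t\|\le r_{\delta,t},\ \forall t\le T\right)\ge1-\delta.
\]
\end{definition}

\section{The AMGF Approach}\label{sec:existing}
The proof in \cite{LJC} follows the evolution of $\Phi(S_t)$, where
$\Phi(y)=\E_\ell\,e^{\lambda\ip{\ell,y}}$ and $\ell$ is uniform on the
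unit sphere. It has the following components.
\begin{enumerate}
\item $\Phi(y)$ is a nondecreasing function of $\|y\|$, and the drift
does not increase it when $c=0$. Both facts are taken from \cite{JLC}.
\item $\Phi(S_t)$ is an affine martingale, a notion for which a maximal
inequality is derived.
\item $\Phi(y)\ge(1-\varepsilon^2)^{n/2}e^{\varepsilon\|\lambda y\|}$.
This is proved in \cite{LPC} by expressing $\Phi$ through modified Bessel
functions and integrating a bound of Amos \cite{Amos} on their ratios.
\item The resulting tail bound is optimized over $\lambda$.
\item A change of variables reduces general $c$ to $c=0$.
\end{enumerate}
The third component is the least elementary, and it is the source of the
constants in \eqref{eq:K}. A replacement for this argument should
therefore be held to the same constants.

\begin{problem}\label{prob}
Under Assumption~\ref{as:CT}, derive the PT of \cite[Theorem~2]{LJC} for
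all $n,c,T,\delta,\varepsilon$ from basic stochastic calculus alone.
\end{problem}

\section{A Short Proof for CT Systems}\label{sec:CT}
In this section, we solve Problem~\ref{prob}. We recall one textbook
inequality, prove the theorem, and then discuss the tightness of the
calculation.

\subsection{Exponential Martingale Inequality}
\begin{lemma}[Classical; see \cite{Mao}]\label{lem:exp}
Let $N$ be a continuous local martingale with $N_0=0$, and let
$\delta\in(0,1)$. With probability at least $1-\delta$,
\[
2N_t-[N]_t\le2\log(1/\delta)\quad\text{for all }t\ge0.
\]
\end{lemma}
\begin{proof}
The process $Z_t=\exp(N_t-[N]_t/2)$ satisfies $\dd Z_t=Z_t\,\dd N_t$ and
$Z_0=1$. Let $\tau$ be the first time it reaches $1/\delta$. Stopped at
$\tau$, it is a bounded local martingale, hence a martingale. Thus
$1=\E Z_{t\wedge\tau}\ge\Prob(\tau\le t)/\delta$. Letting $t\to\infty$
gives $\Prob(\tau<\infty)\le\delta$.
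\end{proof}

\subsection{Probabilistic Tube from a Quadratic Energy}
Our energy is $\|S_t\|^2/p_t$, where $p_t>0$ solves the Lyapunov equation
\begin{equation}\label{eq:lyap}
\dot p_t=2c\,p_t+\sigma^2 .
\end{equation}
This is the equation for the variance of a scalar linear system with rate
$c$ and noise level $\sigma$. Its solution with $p_0=a>0$ is
\begin{equation}\label{eq:p}
p_t=e^{2ct}(a+v_t),\qquad v_t=\sigma^2\int_0^te^{-2cs}\,\dd s .
\end{equation}

\begin{thm}[{\cite[Theorem~2]{LJC}}]\label{thm:main}
Let the system \eqref{eq:CT} satisfy Assumption~\ref{as:CT}. For $T>0$
and $\delta,\varepsilon\in(0,1)$, set
\begin{equation}\label{eq:r}
r_{\delta,t}=e^{ct}\sigma\sqrt{\frac{1-e^{-2cT}}{2c}
\bigl(\varepsilon_1n+\varepsilon_2\log(1/\delta)\bigr)} .
\end{equation}
Then $\Prob(\|X_t-x_t\|\le r_{\delta,t},\ \forall t\le T)\ge1-\delta$.
\end{thm}

\begin{proof}
Write $G_t=g_t(X_t)$, so that $\dd S_t=\beta_t\,\dd t+G_t\,\dd W_t$. Fix
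$a>0$ and define the continuous local martingale
$N_t=\int_0^tp_s^{-1}S_s^\top G_s\,\dd W_s$. By It\^o's formula and
\eqref{eq:lyap},
\begin{equation}\label{eq:ito}
\begin{split}
\dd\frac{\|S_t\|^2}{p_t}
={}&\frac{2\ip{S_t,\beta_t}-2c\|S_t\|^2}{p_t}\,\dd t
+\frac{\tr(G_tG_t^\top)}{p_t}\,\dd t\\
&-\frac{\sigma^2\|S_t\|^2}{p_t^2}\,\dd t+2\,\dd N_t .
\end{split}
\end{equation}
The first term is nonpositive by \eqref{eq:osl}. Since
$G_tG_t^\top\preceq\sigma^2I_n$, the second term is at most
$n\sigma^2p_t^{-1}\dd t=n\,\dd\log(a+v_t)$, and the third is at most
$-p_t^{-2}\|G_t^\top S_t\|^2\dd t=-\dd[N]_t$. Integrating from $S_0=0$,
\begin{equation}\label{eq:path}
\frac{\|S_t\|^2}{p_t}\le n\log\Bigl(1+\frac{v_t}{a}\Bigr)+2N_t-[N]_t .
\end{equation}
By Lemma~\ref{lem:exp}, with probability at least $1-\delta$ we have
$\|S_t\|\le\rho_t$ for all $t\ge0$, where
\begin{equation}\label{eq:rho}
\rho_t^2=e^{2ct}(a+v_t)
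\Bigl(n\log\Bigl(1+\frac{v_t}{a}\Bigr)+2\log\frac1\delta\Bigr).
\end{equation}
Take $a=(\varepsilon^{-2}-1)v_T$. For $t\le T$ we have $v_t\le v_T$, so
\begin{equation}\label{eq:choice}
a+v_t\le\frac{v_T}{\varepsilon^2},\qquad
1+\frac{v_t}{a}\le\frac{1}{1-\varepsilon^2}.
\end{equation}
Hence $\rho_t^2\le e^{2ct}v_TK_\delta=r_{\delta,t}^2$.
\end{proof}

The proof also explains the constants. The parameter $\varepsilon^2$ is
the share of $p_T$ contributed by the noise, and the logarithm in
$\varepsilon_1$ is the integral of $\sigma^2/p_t$ over $[0,T]$.

\subsection{Tightness of the Calculation}
The step \eqref{eq:choice} serves only to match the formula of
\cite{LJC}. Omitting it gives a stronger statement.

\begin{proposition}\label{prop:any}
Let \eqref{eq:CT} satisfy Assumption~\ref{as:CT}, let $a>0$ and
$\delta\in(0,1)$, and define $\rho_t$ by \eqref{eq:rho}.
\begin{enumerate}
\item $\Prob(\|S_t\|\le\rho_t,\ \forall t\ge0)\ge1-\delta$.
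\item If $a=(\varepsilon^{-2}-1)v_T$, then $\rho_t$ is strictly smaller
than \eqref{eq:r} for $t<T$ and equals it at $t=T$.
\item For $\dd X_t=cX_t\,\dd t+\sigma\,\dd W_t$ in $\R^n$ with $c\le0$,
the probability in 1) is exactly $1-\delta$.
\end{enumerate}
\end{proposition}

Part 1) was proved above, and 2) holds because $v_t$ is strictly
increasing. Part 3) follows the argument of \cite{RS} and is proved in
Appendix~\ref{app:exact}. For a numerical comparison, take $n=1$, $c=0$,
$\sigma^2=0.1$, $T=2$, $\delta=10^{-3}$ and $\varepsilon^2=0.9$. The
radius \eqref{eq:r} is about $1.89$ at all times, while $\rho_t$ is about
$0.55$, $1.38$ and $1.89$ at $t=0,1,2$.

\begin{remark}[Time-varying metrics]
The same proof gives the tube of \cite[Theorem~2]{LMYC}. Let $M_t\succ0$
be deterministic and continuously differentiable, and let $c_t$ be
deterministic and locally integrable. In place of the matrix measure
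bound, suppose that $A^\top M_t+M_tA+\dot M_t\preceq2c_tM_t$ for every
$A=D_xf(x,d,t)$. Put $\psi_t=\int_0^tc_s\,\dd s$,
$\bar\sigma_t^2=\sigma^2\|M_t\|$,
$v_t=\int_0^t\bar\sigma_s^2e^{-2\psi_s}\dd s$ and
$p_t=e^{2\psi_t}(a+v_t)$. For the energy $S_t^\top M_tS_t/p_t$, the three
estimates after \eqref{eq:ito} become
\begin{gather*}
2S_t^\top M_t\beta_t+S_t^\top\dot M_tS_t\le2c_tS_t^\top M_tS_t,\\
\tr(M_tG_tG_t^\top)\le n\bar\sigma_t^2,\quad
\|G_t^\top M_tS_t\|^2\le\bar\sigma_t^2S_t^\top M_tS_t .
\end{gather*}
Hence $S_t^\top M_tS_t\le e^{2\psi_t}v_TK_\delta$ for all $t\le T$, with
probability at least $1-\delta$.
\end{remark}

\section{Refined Tube for Contractive CT Systems}\label{sec:contr}
When $c<0$, the radius \eqref{eq:r} is large at times far from the
horizon. To remove this effect, \cite[Theorem~3]{LJC} restarts auxiliary
deterministic trajectories on a time grid and joins them using a separate
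single-time bound. Neither step is needed. It suffices to use
Theorem~\ref{thm:main} with several horizons.

\begin{thm}\label{thm:contr}
Let \eqref{eq:CT} satisfy Assumption~\ref{as:CT} with $c<0$. Let
$\delta,\varepsilon\in(0,1)$, $\Delta\in(0,T]$ and
$J=\lceil T/\Delta\rceil$. Then
\begin{equation}\label{eq:rc}
r_{\delta,t}=\sigma\sqrt{\frac{e^{-2c\Delta}-e^{2ct}}{-2c}\,K_{\delta/J}}
\end{equation}
is a PT radius at level $\delta$ with horizon $T$.
\end{thm}
\begin{proof}
Apply Theorem~\ref{thm:main} at level $\delta/J$ with each horizon
$T_k=\min\{k\Delta,T\}$, $k=1,\dots,J$. By the union bound, all $J$
conclusions hold together with probability at least $1-\delta$. For each
$t\in[0,T]$ there is a $k$ with $t\le T_k\le t+\Delta$. On this event,
therefore,
\[
\|S_t\|^2\le e^{2ct}v_{T_k}K_{\delta/J}
\le e^{2ct}v_{t+\Delta}K_{\delta/J}=r_{\delta,t}^2 .\qedhere
\]
\end{proof}

Since $J\le2T/\Delta$ and the square root is subadditive, \eqref{eq:rc}
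is at most
\[
\frac{\sigma\bigl(\sqrt{1-e^{2ct}}+\sqrt{e^{-2c\Delta}-1}\bigr)}{\sqrt{-2c}}
\sqrt{\varepsilon_1n+\varepsilon_2\log\frac{2T}{\delta\Delta}} .
\]
This is the radius in \cite[Theorem~3]{LJC}, so that theorem follows.

\section{Probabilistic Tubes in Discrete Time}\label{sec:DT}
The same energy works for DT systems, with one Gaussian integral in place
of It\^o's formula. The proofs for this section are in
Appendices~\ref{app:DT} and~\ref{app:DTc}.

\subsection{General DT Systems}
\begin{thm}\label{thm:DT}
Let \eqref{eq:DT} satisfy Assumption~\ref{as:DT}, let $T\ge1$ be an
integer, and let $\delta,\varepsilon\in(0,1)$. Choose numbers
$L_0,\dots,L_{T-1}\ge L$ and put
\[
\Lambda_t=\prod_{s=0}^{t-1}L_s,\qquad
v_t=\sigma^2\sum_{s=1}^t\Lambda_s^{-2}.
\]
Then $\Lambda_t\sqrt{v_TK_\delta}$ is a PT radius at level $\delta$ with
horizon $T$. In particular, $L_s\equiv L$ gives the radius
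\begin{equation}\label{eq:rd}
r_{\delta,t}=L^{t-1}\sigma\sqrt{\frac{L^{-2T}-1}{L^{-2}-1}\,K_\delta}.
\end{equation}
\end{thm}

\begin{remark}\label{rem:fix}
The radius in \cite[Theorem~4]{LJC} has $L^t$ where \eqref{eq:rd} has
$L^{t-1}$. For $L\ge1$, that statement follows from
Theorem~\ref{thm:DT}. For $L<1$ we do not recover it, because it can
fail. Take $n=T=1$, $f=Lx$ with $L=0.1$, $\varepsilon^2=\delta=1/2$, and
$w_0=\pm\sigma$ with equal probabilities. Then $|S_1|=\sigma$ surely,
whereas the printed radius is $0.1\sigma\sqrt{6\log2}<0.21\sigma$.
\end{remark}

\subsection{Contractive DT Systems}
\begin{thm}\label{thm:DTc}
Let \eqref{eq:DT} satisfy Assumption~\ref{as:DT} with $L<1$. Let
$\delta,\varepsilon\in(0,1)$, $\Delta\in\{1,\dots,T\}$ and
$J=\lceil T/\Delta\rceil$. Then
\begin{equation}\label{eq:rdc}
r_{\delta,t}=\sigma\sqrt{\Bigl(\frac{1-L^{2t}}{1-L^2}+\Delta-1\Bigr)
K_{\delta/J}}
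\end{equation}
is a PT radius at level $\delta$ with horizon $T$.
\end{thm}

Because $\Delta-1\le\sum_{s=0}^{\Delta-2}L^{-2s}$ and $J\le2T/\Delta$,
the radius \eqref{eq:rdc} is at most
\[
\sigma\Bigl(\sqrt{\tfrac{1-L^{2t}}{1-L^2}}
+\sqrt{\tfrac{L^{-2(\Delta-1)}-1}{L^{-2}-1}}\Bigr)
\sqrt{\varepsilon_1n+\varepsilon_2\log\tfrac{2T}{\delta\Delta}} .
\]
Thus \cite[Theorem~5]{LJC} holds with its printed radius and is not
affected by Remark~\ref{rem:fix}.

\section{Application to Safety Verification}\label{sec:safe}
We finish with the set-erosion criterion that motivates these bounds. For
a safe set $\mathcal C\subseteq\R^n$, let
\[
\mathcal C_r=\{x:\ x+y\in\mathcal C\text{ whenever }\|y\|\le r\}.
\]
Let $r_{\delta,t}$ be a PT radius, and suppose that
$x_t\in\mathcal C_{r_{\delta,t}}$ for all $t\le T$. Since $X_t=x_t+S_t$,
we get $\Prob(X_t\in\mathcal C,\ \forall t\le T)\ge1-\delta$.

The verification scheme of \cite[Theorem~6]{LJC} applies this criterion
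in the four cases of Table~\ref{tab}. In each case, the radius proved
here is no larger than the one used there. That theorem therefore follows
as well, under Assumption~\ref{as:CT} or Assumption~\ref{as:DT}.

\begin{table}[ht]
\centering
\caption{Radii used for safety verification}\label{tab}
\begin{tabular}{|c|c|c|}
\hline
System & In \cite{LJC} & Here\\ \hline
CT, $c\ge0$ & Theorem 2 & \eqref{eq:r}\\
CT, $c<0$ & Theorem 3 & \eqref{eq:rc}\\
DT, $L\ge1$ & Theorem 4 & \eqref{eq:rd}\\
DT, $0<L<1$ & Theorem 5 & \eqref{eq:rdc}\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}
We proved the probabilistic tube theorem of \cite{LJC}, under its
original assumptions and with its original constants, from It\^o's
formula for $\|X_t-x_t\|^2/p_t$ and the exponential martingale
inequality. The argument needs no spherical averages, special functions,
parameter optimization or case distinction. It shows that the tube is a
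finite-horizon relaxation of the normal mixture boundary, and it leads to
short derivations of the contractive and discrete-time tubes.

\appendices

\section{Proof of Proposition~\ref{prop:any}, Part 3)}\label{app:exact}
For this system, $\beta_t=cS_t$ and $G_t=\sigma I_n$, so \eqref{eq:path}
is an equality. The process $Z$ in the proof of Lemma~\ref{lem:exp} is
therefore
\begin{equation}\label{eq:Z}
Z_t=\Bigl(1+\frac{v_t}{a}\Bigr)^{-n/2}\exp\frac{\|S_t\|^2}{2p_t},
\end{equation}
and $\|S_t\|>\rho_t$ if and only if $Z_t>1/\delta$. We have
$\E\|S_t\|^2/p_t=nv_t/(a+v_t)\le n$, and $v_t\to\infty$ because $c\le0$.
Hence $Z_t\to0$ in probability.

For $b>1$, let $\tau_b$ be the first time $Z$ reaches $b$. The stopped
process is a bounded martingale, so
\[
1=b\,\Prob(\tau_b\le t)+\E\bigl(Z_t\mathbf 1_{\{\tau_b>t\}}\bigr).
\]
The last term tends to zero by bounded convergence, which gives
$\Prob(\tau_b<\infty)=1/b$. Letting $b\downarrow1/\delta$ yields
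$\Prob(\sup_tZ_t>1/\delta)=\delta$. \qed

\section{Proof of Theorem~\ref{thm:DT}}\label{app:DT}
For $p>0$ and $y\in\R^n$, completing the square gives
\begin{equation}\label{eq:gauss}
e^{\|y\|^2/(2p)}=\Bigl(\frac{p}{2\pi}\Bigr)^{n/2}
\int_{\R^n}e^{\ip{z,y}-p\|z\|^2/2}\,\dd z .
\end{equation}
Let $a=(\varepsilon^{-2}-1)v_T$, $p_t=\Lambda_t^2(a+v_t)$ and
$q_t=L_t^2p_t$, so that $p_{t+1}=q_t+\sigma^2$. We have
$S_{t+1}=\beta_t+w_t$, where $\beta_t$ is $\F_t$-measurable and
$\|\beta_t\|\le L_t\|S_t\|$. Using \eqref{eq:gauss}, Tonelli's theorem,
Assumption~\ref{as:DT}, and then \eqref{eq:gauss} again,
\begin{align*}
&\E\bigl(e^{\|S_{t+1}\|^2/(2p_{t+1})}\mid\F_t\bigr)\\
&\quad\le\Bigl(\frac{p_{t+1}}{2\pi}\Bigr)^{n/2}
\int_{\R^n}e^{\ip{z,\beta_t}-q_t\|z\|^2/2}\,\dd z\\
&\quad=\Bigl(\frac{p_{t+1}}{q_t}\Bigr)^{n/2}e^{\|\beta_t\|^2/(2q_t)}\\
&\quad\le\Bigl(\frac{a+v_{t+1}}{a+v_t}\Bigr)^{n/2}e^{\|S_t\|^2/(2p_t)} .
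\end{align*}
With the present $p_t$ and $v_t$, formula \eqref{eq:Z} thus defines a
nonnegative supermartingale with $Z_0=1$. If $\tau$ is the first time it
exceeds $1/\delta$, then
$1\ge\E Z_{\tau\wedge T}\ge\Prob(\tau\le T)/\delta$. So, with probability
at least $1-\delta$, for all $t\le T$,
\[
\|S_t\|^2\le p_t\Bigl(n\log\Bigl(1+\frac{v_t}{a}\Bigr)
+2\log\frac1\delta\Bigr)\le\Lambda_t^2v_TK_\delta ,
\]
where the last step is \eqref{eq:choice}. \qed

\section{Proof of Theorem~\ref{thm:DTc}}\label{app:DTc}
Split $\{1,\dots,T\}$ into $J$ blocks of at most $\Delta$ consecutive
integers. For a block $\{i,\dots,j\}$, apply Theorem~\ref{thm:DT} at
level $\delta/J$ with horizon $j$, taking $L_s=L$ for $s<i$ and $L_s=1$
for $s\ge i$. For $t$ in this block, $\Lambda_t=L^i$ and
\[
\frac{\Lambda_t^2v_j}{\sigma^2}=\frac{1-L^{2i}}{1-L^2}+j-i
\le\frac{1-L^{2t}}{1-L^2}+\Delta-1 .
\]
Hence the probability that $\|S_t\|$ exceeds \eqref{eq:rdc} somewhere in
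the block is at most $\delta/J$. Since $S_0=0$, a union bound over the
blocks proves the theorem. \qed

\end{document}
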